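# Global stabilization by noise of Lotka–Volterra models with positive growth rates and short delays in one equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a Lotka–Volterra system of $n\ge2$ species with positive intrinsic growth rates and a positive equilibrium. The growth rates are perturbed by Itô noise that is linear in the deviation from the equilibrium. For arbitrary interaction coefficients, we construct a noise intensity matrix that makes the equilibrium almost surely globally asymptotically stable. The deterministic system may thus be bistable, oscillatory or explosive. Bounded distributed delays and time-varying discrete delays with a derivative bound below 1 are allowed. The delays in the equation of one species must be sufficiently short, while the others may have any length. The matrix is explicit up to one large parameter, and it depends on the interaction coefficients only through the equilibrium and a bound on their size.

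*Keywords:* Stochastic differential delay equation; Lotka–Volterra model; Global asymptotic stability; Stabilization by noise

## 1. Introduction

A basic question about a Lotka–Volterra community is whether it settles at its coexistence equilibrium from every initial state. We study it for the Itô system considered by Kiss and Gyurkovics [1],

$$
du_i(t)=u_i(t)\Big\{f_i(t)\,dt+\sum_{j=1}^n\sigma_{ij}\big(u_j(t)-u_j^*\big)\,dw_i(t)\Big\},\qquad i=1,\dots,n, \tag{1}
$$

where $w_1,\dots,w_n$ are independent standard Brownian motions on $(\Omega,\mathcal F,\{\mathcal F_t\},\mathbb P)$, and

$$
f_i(t)=\rho_i-\sum_{j=1}^n\Big[a_{ij}u_j(t)+a^d_{ij}u_j(t-\tau_{ij}(t))+a^D_{ij}\int_{t-\bar\tau_{ij}}^te^{\alpha_{ij}(r-t)}u_j(r)\,dr\Big].
$$

As in [1], $\rho_i>0$, $\alpha_{ij}\ge0$, and the interaction coefficients $a_{ij},a^d_{ij},a^D_{ij}$ may have any signs. The discrete delays are differentiable, and for some $\bar\tau^d\in[0,1)$

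$$
0\le\tau_{ij}(t)\le\bar\tau_{ij}\le\bar\tau,\qquad \dot\tau_{ij}(t)\le\bar\tau^d. \tag{2}
$$

The vector $u^*\in\mathbf R^n_+=(0,\infty)^n$ is an equilibrium, and $K$ is a bound on the interaction strengths. That is, with $\beta_{ij}=\int_0^{\bar\tau_{ij}}e^{-\alpha_{ij}r}dr$, for every $i$

$$
\sum_j\big(a_{ij}+a^d_{ij}+\beta_{ij}a^D_{ij}\big)u_j^*=\rho_i,\qquad
\sum_j\big(|a_{ij}|+|a^d_{ij}|+\beta_{ij}|a^D_{ij}|\big)u_j^*\le K. \tag{3}
$$

Initial functions belong to $C([-\bar\tau,0],\mathbf R_+^n)$. We call $u^*$ *almost surely globally asymptotically stable* if it is stable in probability and $u(t)\to u^*$ a.s. for every initial function.

Sufficient stability conditions for models of this kind were obtained in [2–4], and in the form of a linear matrix inequality (LMI) in [1]. In the conditions of [1, 2] the matrix $\sigma=(\sigma_{ij})$ enters through a positive semidefinite term that the interactions have to dominate. They therefore apply only to systems that are already globally stable without noise. The recent classification [5], for constant noise intensities, likewise assumes Volterra–Lyapunov stable interactions.

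*We show that, if the delays in one equation of (1) are short enough, then*

- *whatever the interaction coefficients are, some $\sigma$ makes $u^*$ almost surely globally asymptotically stable;*
- *one and the same $\sigma$ does so for all such systems with given $\rho,u^*,K,\bar\tau,\bar\tau^d$.*

Stabilization by noise goes back to Khasminskii [6] and to Arnold, Crauel and Wihstutz [7]. It was extended to nonlinear equations in [8, 9] and to short delays in [10]. The nonlinear results rely on noise that dominates the drift in the whole state space. This is not available in (1), because a species whose noise is large when it is rare dies out. It is also known that noise can prevent explosion [11] and can produce fluctuating coexistence of competitors [12, 13]. Neither effect gives convergence to $u^*$. As far as we know, our result is new even without delays.

Several tools are borrowed. The moment estimate uses the Lyapunov function of [11]. Logarithmic Lyapunov functions come from [6], and the rewriting of a delay equation in neutral form is standard [14]. The analysis of the boundary follows the method of occupation measures and invasion rates [15–17]; see [18] for delay equations. Since (1) is non-autonomous and its noise is degenerate, we prove directly the facts of this kind that we need.

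## 2. Main results

In the proofs we replace $u_j$ by $u_j/u_j^*$, so that $u^*=(1,\dots,1)^T$. This multiplies the $j$th column of $\sigma$ and of each interaction matrix by $u_j^*$. We put

$$
x=u-u^*,\qquad y=\sigma x,\qquad \kappa=K/(1-\bar\tau^d),\qquad \bar\tau_i=\max_j\bar\tau_{ij}.
$$

The Euclidean norm is $|\cdot|$, and the maximum norm is $\|\cdot\|$. The three kinds of interaction can be written together as

$$
f_i(t)=\rho_i-\sum_j\int u_j(\theta(t))\,\Lambda_{ij}(d\theta)=-\sum_j\int x_j(\theta(t))\,\Lambda_{ij}(d\theta). \tag{4}
$$

Here $\Lambda_{ij}$ is a signed measure on the retarded arguments $\theta(t)=t-\tau_{ij}(t)$ and $\theta(t)=t-r$, $0\le r\le\bar\tau_{ij}$. For each $i$, the masses of the $\Lambda_{ij}$ add up to $\rho_i$ and their total variations to at most $K$. Since $\dot\theta\ge1-\bar\tau^d$, every continuous $g\ge0$ satisfies

$$
\int_{t_0}^{t_1}g(\theta(t))\,dt\le\frac1{1-\bar\tau^d}\int_{t_0-\bar\tau}^{t_1}g(t)\,dt. \tag{5}
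$$

Our noise matrix has entries of both signs, so we begin with an existence theorem without sign conditions.

**Theorem 1.** *Assume (2), (3) and*

$$
\sum_i x_i^2(\sigma x)_i^2>0\qquad\text{for all }x\in\mathbf R^n\setminus\{0\}. \tag{6}
$$

*Then, for every initial function, (1) has a unique global solution, which is positive a.s. Moreover, there is a constant $C$ such that for all $T\ge0$*

$$
\mathbb E|u(T)|^{1/2}+\mathbb E\int_0^T\big(|u|^{5/2}+|f|^{5/2}\big)dt\le C(1+T). \tag{7}
$$

**Proof.** The coefficients are locally Lipschitz, so a unique solution exists up to an explosion time [19]. Each $u_i/u_i(0)$ is a stochastic exponential, hence positive. By (6) and homogeneity, $\sum_iu_i^{1/2}(\sigma u)_i^2\ge|u|^{5/2}/C$ for $u\ge0$. Thus the drift of $\sum_iu_i^{1/2}$ is

$$
\sum_iu_i^{1/2}\big(\tfrac12f_i-\tfrac18y_i^2\big)\le C\big(1+|f|^{3/2}\big)-|u|^{5/2}/C .
$$

By (4) and (5), $\int_0^T|f|^p\,dt\le C_p\big(1+T+\int_0^T|u|^p\,dt\big)$ pathwise for $p\ge1$. So the term $|f|^{3/2}$ is absorbed after integration. Stopping when $|u|$ reaches a large level, taking expectations and letting the level tend to infinity gives non-explosion and (7). $\square$

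We now define the noise. Throughout, $k$ runs over $2,\dots,n$. Let

$$
\nu_i=\sqrt{2\rho_i},\qquad \nu=\sum_k\nu_k,\qquad \nu_*=\min_k\nu_k,\qquad m=\sqrt{2/\pi}.
$$

For $s>0$ put

$$
h=\nu_1+\frac{3\kappa\nu}{\nu_1\nu_*},\qquad c=\nu_1+\frac{hm}{s}\Big(\nu-\frac{\nu_*}2\Big), \tag{8}
$$

$$
\sigma=\begin{bmatrix}c-(n-1)h&h&\cdots&h\\-s&s&&0\\ \vdots&&\ddots&\\-s&0&&s\end{bmatrix}\operatorname{diag}\{u_1^*,\dots,u_n^*\}^{-1}. \tag{9}
$$

**Theorem 2.** *Let $n\ge2$, $\rho\in\mathbf R_+^n$, $K>0$ and $\bar\tau^d\in[0,1)$. There is $\tau_*>0$, depending only on these data, and for each $\bar\tau\ge0$ there is $s_0$, depending only on these data and $\bar\tau$, with the following property.*

*Let (1) be any system satisfying (2), (3) and*

$$
\bar\tau_{1j}\le\tau_*,\qquad j=1,\dots,n, \tag{10}
$$

*and let $\sigma$ be given by (8), (9) with $s\ge s_0$. Then $u^*$ is almost surely globally asymptotically stable, and for every initial function*

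$$
\limsup_{t\to\infty}\frac1t\ln|u(t)-u^*|\le-\frac{\rho_1}2\qquad\text{a.s.} \tag{11}
$$

Any species can be numbered first, and (10) holds automatically if its equation has no delays. In particular, every undelayed system with $n\ge2$, $\rho>0$ and a positive equilibrium can be stabilized. For a competitive system one may take $K=\max_i\rho_i$.

In the normalized variables, (9) reads

$$
y_1=cx_1+h\sum_kz_k,\qquad y_k=sz_k,\qquad\text{where } z_k=x_k-x_1=u_k-u_1. \tag{12}
$$

Near $u^*$ the strong noise $y_k$ forces $u_k$ to follow $u_1$. On the ray through $u^*$ the first equation is logistic, whatever the interactions are, and this gives local stability. The same noise would exterminate a rare species $k$ whenever species 1 is abundant. The first row of (9) prevents this: it lets species 1 grow from low density only when all other species are present.

We always take $s$ so large that $s\ge\max\{1,h\}$, $c^2\le4\rho_1$ and $c(h-c)\ge2\kappa$, which is possible by (8). Then (6) holds. Indeed, if $x_iy_i=0$ for all $i$, then each $x_k$ equals $0$ or $x_1$. Hence $y_1=(c-jh)x_1$ for an integer $j\ge0$, and $0<c<h$ forces $x=0$.

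The proof of Theorem 2 uses four lemmas. The first constructs a Lyapunov function of

$$
\zeta=(X,\xi_2,\dots,\xi_n,J)\in\mathbf H=\big(\mathbf R^n\times[0,\infty)\big)\setminus\{0\},\qquad R=|\zeta|.
$$

Call $\Phi$ *logarithmic* if it is smooth and $\Phi(t\zeta)=\Phi(\zeta)+\ln t$ for $t>0$. In that case $\nabla\Phi\cdot\zeta=1$. With coordinate vectors $e_X,e_k$ and a parameter $\eta\in\mathbf R$, put

$$
b_1=\Big(\eta R+s\sum_k\xi_k\Big)\Big(e_X-\frac hs\sum_ke_k\Big),\qquad b_k=s\xi_ke_k,\qquad \mathcal A\Phi=\frac12\sum_{i=1}^nb_i^T\,\nabla^2\Phi\,b_i .
$$

**Lemma 1.** *For each $\varepsilon>0$ there is $C_0=C_0(n,h,\varepsilon)$ such that, for all large $s$, some logarithmic $\Phi$ on $\mathbf H$ satisfies, for $R=1$ and all $\eta$,*

$$
|\nabla\Phi|\le C_0,\qquad \partial_J\Phi\ge\frac1{C_0},\qquad
\mathcal A\Phi\le(1+\eta^2)\big(\varepsilon+C_0s|\xi|\big)-\frac{s^2|\xi|^{3/2}}{C_0}. \tag{13}
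$$

**Proof.** *Step 1: a superharmonic function.* The leading part of $\mathcal A$ is $s^2\mathcal L$, where

$$
\mathcal L=\tfrac12\Big(\sum_k\xi_k\Big)^2\partial_X^2+\tfrac12\sum_k\xi_k^2\partial_{\xi_k}^2 .
$$

In this step all $\xi_k\ne0$, and constants depend only on $n$. Let

$$
N=(X^2+|\xi|^2)^{1/2},\qquad \Gamma_{jk}=\big(|\xi_j\xi_k|/N^2\big)^{3/4},\qquad \Gamma=\sum_{2\le j<k}\Gamma_{jk}.
$$

At $N=1$ we have $X^2=1-|\xi|^2$, $(\sum\xi_k)^2=|\xi|^2+O(\Gamma)$ and $\sum\xi_k^4=|\xi|^4+O(\Gamma)$. Therefore

$$
2\mathcal L\ln N=\Big(\sum\xi_k\Big)^2(1-2X^2)+|\xi|^2-2\sum\xi_k^4=O(\Gamma),
$$

and

$$
\begin{aligned}
\frac{\mathcal L\Gamma_{jk}}{\Gamma_{jk}}&=-\frac34(1+2\mathcal L\ln N)+\frac9{32}\Big[4X^2\Big(\sum_l\xi_l\Big)^2+2-4\xi_j^2-4\xi_k^2+4\sum_l\xi_l^4\Big]\\
&=-\frac3{16}+\frac98\sum_{l\ne j,k}\xi_l^2+O(\Gamma).
\end{aligned}
$$

Since $\Gamma_{jk}\xi_l^2\le\Gamma_{jl}\Gamma_{kl}$, it follows that $\mathcal L\Gamma\le-\frac3{16}\Gamma+C\Gamma^2$. Consider

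$$
U=\ln N+\tfrac23\ln(1+L\Gamma)=\tfrac23\ln\Big(N^{3/2}+L\sum_{j<k}|\xi_j\xi_k|^{3/4}\Big).
$$

For small $\Gamma_0$ and large $L$, the first form gives

$$
\mathcal LU\le\Gamma\Big(C-\frac1{12(L^{-1}+\Gamma)}\Big)\le0\qquad\text{if }\Gamma\le\Gamma_0 .
$$

If $\Gamma\ge\Gamma_0$ and $N=1$, then $\mathcal L$ applied to the argument of the last logarithm is at most $C-\frac3{16}L\Gamma_0$. Hence $\mathcal LU\le0$ in both regions for a large fixed $L$. Also $\ln N\le U\le\ln N+C(|\xi|/N)^{3/2}$.

*Step 2: smoothing, and the variable $J$.* The operator $\mathcal L$ generates the linear system $dX=\sum_k\xi_k\,dw_1$, $d\xi_k=\xi_k\,dw_k$. Its fundamental matrix and the inverse have moments of all orders. So $P_t=\mathbb E\ln N(t)$ is a smooth function of the nonzero initial point, and $\partial_tP_t=\mathcal LP_t$. The $\xi_k$ keep their signs, so $U$ is a supermartingale along this system. Thus

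$$
P_t\le\ln N+C(|\xi|/N)^{3/2}\qquad\text{for all }t\ge0,
$$

and by continuity this also holds when some $\xi_k$ vanish. The function $\Theta_0=T^{-1}\int_0^TP_t\,dt$ is logarithmic in $(X,\xi)$ and equals $\ln|X|$ at $\xi=0$. With $C$ independent of $T$,

$$
\Theta_0\le\ln N+C,\qquad \mathcal L\Theta_0=\frac{P_T-P_0}T\le\frac CT\Big(\frac{|\xi|}N\Big)^{3/2}.
$$

Take a smooth nondecreasing $p$ on $[0,\infty)$ with $p(0)=0$, $p'(0)>0$ and $p=1$ on $[1,\infty)$. Since $\int_0^1dr/r=\infty$, we can make $\sup_r rp'(r)$ as small as we wish. Define

$$
\Theta=\Theta_0+\int_0^{q}\frac{p(r)}r\,dr,\qquad q=Je^{-\Theta_0}.
$$

For $q\ge1$ this is $\ln J$ plus a constant. Hence $\Theta$ extends to a logarithmic function on $\mathbf H$, with $\partial_J\Theta>0$. Its Hessian in $(X,\xi)$ is

$$
(1-p(q))\nabla^2\Theta_0+qp'(q)\,\nabla\Theta_0\nabla\Theta_0^T .
$$

This vanishes for $q\ge1$, while $q\le1$ implies $R\le CN$ with $C$ independent of $T$. Given $\varepsilon'>0$, we choose first $T$ and then $p$ so that, at $R=1$,

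$$
\mathcal L\Theta\le\varepsilon'|\xi|^{3/2},\qquad \partial_X^2\Theta\big|_{\xi=0}\le\varepsilon' .
$$

By smoothness $\partial_X^2\Theta\le\varepsilon'+C'|\xi|$. Expanding the term of $\mathcal A$ that contains $b_1$ gives, with $C'=C'(n,h,\varepsilon')$,

$$
\mathcal A\Theta\le\varepsilon's^2|\xi|^{3/2}+\varepsilon'\eta^2+C'(1+\eta^2)\big(s|\xi|+s^{-1}\big). \tag{14}
$$

*Step 3: damping of $\xi$.* For a small $\vartheta\in(0,1)$, and $s$ so large that $\omega=h^2/(\vartheta s^2)\le\vartheta$, let

$$
r_k=(\xi_k^2+\omega^2R^2)^{1/2},\qquad G_k=r_k+\vartheta R .
$$

We compute at $R=1$, where $B=\sum_i|b_i|^2\le C_n(\eta^2+s^2|\xi|^2)$. Since $r_k=|M\zeta|$ for the linear map $M\zeta=(\xi_k,\omega\zeta)$,

$$
b^T\nabla^2r_k\,b=r_k^{-1}\min_{t\in\mathbf R}|M(b-t\zeta)|^2 .
$$

Take $t=s$ for $b=b_k$ and $t=0$ for the other $b_i$, and use $r_k\ge\omega$. This gives

$$
2\mathcal Ar_k\le\omega s^2+\Big(\omega+\frac{h^2}{s^2\omega}\Big)B,\qquad\text{hence}\qquad 2\mathcal AG_k\le\frac{h^2}\vartheta+3\vartheta B .
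$$

Furthermore, $\vartheta\le G_k\le3$ and $(\nabla G_k\cdot b_k)^2\ge s^2\xi_k^4/r_k^2\ge s^2(\xi_k^2-\omega^2)$. So

$$
\mathcal A\sqrt{G_k}\le\frac{h^2/\vartheta+3\vartheta B}{4\sqrt\vartheta}-\frac{s^2}{42}(\xi_k^2-\omega^2).
$$

Fix $\vartheta=\vartheta(n)$ so small that $nC_n\sqrt\vartheta\le1/84$. Then $\Psi_1=2\ln\sum_k\sqrt{G_k}$ satisfies, with $C=C(n,h)$,

$$
\mathcal A\Psi_1\le C(1+\eta^2)-s^2|\xi|^2/C .
$$

Next let $\Psi_2=-\sum_k\psi(\xi_k/R)$, where $\psi(t)=(t^2+\omega^2)^{3/4}$. At $R=1$,

$$
|\psi'(\xi_k)|\le C,\qquad \psi''(\xi_k)\ge\tfrac34r_k^{-1/2},\qquad \nabla(\xi_k/R)\cdot b_k=s\xi_k(1-\xi_k^2).
$$

Together with $\xi_k^2r_k^{-1/2}\ge|\xi_k|^{3/2}-\omega^{3/2}$ and $|\mathcal A(\xi_k/R)|\le CB$, this yields

$$
\mathcal A\Psi_2\le C(1+\eta^2+s^2|\xi|^2)-\tfrac38s^2|\xi|^{3/2}.
$$

Adding a small fixed positive multiple of $\Psi_2$ to $\Psi_1$, we obtain a logarithmic $\Psi$ such that, with $C_1=C_1(n,h)$,

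$$
|\nabla\Psi|\le C_1,\qquad\partial_J\Psi\ge0,\qquad\mathcal A\Psi\le C_1(1+\eta^2)-s^2|\xi|^{3/2}/C_1 . \tag{15}
$$

Finally, take $\delta=\min\{\frac12,\frac{\varepsilon}{3C_1}\}$ and $\varepsilon'=\min\{\frac\varepsilon3,\frac{\delta}{2C_1}\}$. Since $\Theta$ does not depend on $s$, (14) and (15) show that $\Phi=(1-\delta)\Theta+\delta\Psi$ satisfies (13) for large $s$. $\square$

The next lemma gives local stability. Put $\mathcal N(t)=|x(t)|+\int_{t-\bar\tau}^t|x(r)|\,dr$.

**Lemma 2.** *There are $\tau_*$ and $s_0$, with the dependence stated in Theorem 2, such that the following holds under (10) and for $s\ge s_0$. For each $\delta>0$ there is $\varrho>0$ such that, for every finite stopping time $t_0$,*

$$
\mathbb P\Big(\sup_{t\ge t_0}e^{\rho_1(t-t_0)/2}|x(t)|\le\delta\ \Big|\ \mathcal F_{t_0}\Big)\ge1-\delta\qquad\text{on }\{\mathcal N(t_0)\le\varrho\}.
$$

**Proof.** Each retarded argument has an inverse, with $0\le(\theta^{-1})'\le1/(1-\bar\tau^d)$ and $0\le\theta^{-1}(t)-t\le\bar\tau$. Define

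$$
D(t)=\sum_j\int\!\!\int_{\theta(t)}^t(\theta^{-1})'(r)\,x_j(r)\,dr\,\Lambda_{1j}(d\theta),\qquad
\hat a_j(t)=\int(\theta^{-1})'(t)\,\Lambda_{1j}(d\theta),
$$

and $a=\sum_j\hat a_j$. Then

$$
f_1=\dot D-\sum_j\hat a_jx_j,\qquad\sum_j|\hat a_j|\le\kappa,\qquad\Big|\int_{t_0}^t(a-\rho_1)\,dr\Big|\le K\bar\tau . \tag{16}
$$

Let $\beta\in(0,1]$ and $\gamma=1/\tau_*$ be constants to be chosen. Introduce the memory terms

$$
I_i(t)=\frac1{1-\bar\tau^d}\sum_j\int\!\!\int_{\theta(t)}^te^{\gamma(r-t+\bar\tau_i)}|x(r)|\,dr\,|\Lambda_{ij}|(d\theta).
$$

They satisfy $|D|\le I_1$ and $\dot I_i\le\kappa e^{\gamma\bar\tau_i}|x|-\gamma I_i-|f_i|$. For $t\ge t_0$ define $\zeta(t)\in\mathbf H$ by

$$
X=x_1-D,\qquad \xi_k=\frac hsz_k,\qquad J=\beta I_1+s^{-1/2}\sum_kI_k+\varrho e^{-\gamma(t-t_0)} .
$$

If (10) holds and $s^{-1/2}ne^{\gamma\bar\tau}\le\beta$, then

$$
\dot J\le4\kappa\beta|x|-\gamma J-s^{-1/2}|f|,\qquad |x_1|\le|X|+J/\beta . \tag{17}
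$$

By (12) and (16), with $\eta=cx_1/R$,

$$
d\zeta=(-a\zeta+F)\,dt+\sum_iu_ib_i\,dw_i ,
$$

where

$$
F_X=-aD-\sum_k\hat a_kz_k+x_1f_1,\qquad F_{\xi_k}=a\xi_k+\frac hs(u_kf_k-u_1f_1),\qquad F_J=aJ+\dot J .
$$

We work until $|x|$ first reaches a level $\delta_0\le1/s$. Using (17), and with $C$ depending only on $n,\rho,\kappa$,

$$
\begin{aligned}
|F_X|+|F_\xi|&\le C\big(J/\beta+s|\xi|+|f|/s\big),\\
F_J&\le C\big(\beta R+J+s|\xi|\big)-\gamma J-s^{-1/2}|f|,\\
\eta^2&\le8\rho_1\big(1+\beta^{-2}J/R\big).
\end{aligned}
$$

Take $\Phi$ from Lemma 1 with $\varepsilon(1+8\rho_1)=\rho_1/16$. By homogeneity, with $C_2=C_2(n,\rho,\kappa)$,

$$
\begin{aligned}
\nabla\Phi\cdot F+\mathcal A\Phi\le{}&\frac{\rho_1}{16}+C_2\beta+\Big(\frac{C_2}{\beta^2}-\frac\gamma{C_0}\Big)\frac JR+\Big(\frac{C_2}s-\frac1{C_0\sqrt s}\Big)\frac{|f|}R\\
&+\frac{C_2}{\beta^2}\,\frac{s|\xi|}R-\frac{s^2}{C_0}\Big(\frac{|\xi|}R\Big)^{3/2}.
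\end{aligned}
$$

Choose $\beta$ with $C_2\beta\le\rho_1/16$, and then $\gamma=C_0C_2/\beta^2$. This fixes $\tau_*$ independently of $\bar\tau$ and $s$. The second line is at most $C_0^2C_2^3\beta^{-6}/s$. Hence the whole right-hand side is at most $3\rho_1/16$ for large $s$.

Fix such an $s$; from now on constants may depend on it. Since $\eta$ is bounded, the factors $u_i^2=1+O(\delta_0)$ change the Itô term $\mathcal A\Phi$ by $O(\delta_0)$. For small $\delta_0$, the drift of $\Phi(\zeta(t))$ is therefore at most $-a(t)+\rho_1/4$, and its diffusion coefficients are bounded. Consequently, for small $p>0$, the process

$$
Y(t)=\exp\Big\{p\,\Phi(\zeta(t))+p\int_{t_0}^t\big(a-\tfrac12\rho_1\big)dr\Big\},
$$

stopped when $|x|=\delta_0$, is a supermartingale.

We have $Y(t_0)\le C\varrho^p$. By (16) and $|x|\le CR$, also $Y(t)\ge\big(e^{\rho_1(t-t_0)/2}|x(t)|\big)^p/C$. We may assume $\varrho<\delta<\delta_0$. The maximal inequality then bounds the conditional probability of failure by $C(\varrho/\delta)^p$, which is at most $\delta$ for small $\varrho$. $\square$

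From now on $\tau_*$ and $s$ are as in Lemma 2, and an initial function is fixed. Let $\Omega_0$ be the event on which the inequality in (11) fails. Put

$$
V(u)=\sum_i(u_i-1-\ln u_i),\qquad H(t)=V(u(t))+\int_{t-\bar\tau}^t|u(r)|^2dr .
$$

**Lemma 3.** *For every $M\ge1$, $\mathbb P(\Omega_0\cap\{H(t)\le M\})\to0$ as $t\to\infty$.*

**Proof.** By Lévy's zero–one law, $\mathbb P(\Omega_0\mid\mathcal F_t)\to1$ a.s. on $\Omega_0$. So it suffices to bound $\mathbb P(\Omega_0^c\mid\mathcal F_{t_0})$ away from zero on $\{H(t_0)\le M\}$, uniformly in $t_0$. We argue conditionally on $\mathcal F_{t_0}$, on this event.

Let $T$ be the minimum of $t_0+\bar\tau+1$ and the first time after $t_0$ at which $V=M+1$. On $[t_0,T]$ the solution is bounded, and $\int_{t_0}^T|f|^2dt\le C$ by (5). We have

$$
dV=\sum_i\big(x_if_i+\tfrac12y_i^2\big)dt+\sum_ix_iy_i\,dw_i .
$$

Let the density of $\mathbb Q$ with respect to $\mathbb P$ be the stochastic exponential of $-L\sum_i\int_{t_0}^Tx_iy_i\,dw_i$, where $L>0$. Under $\mathbb Q$ the drift of $V$ acquires the term $-L\sum_ix_i^2y_i^2$, which is at most $-L|x|^4/C$ by (6). Hence, with $C$ independent of $L$ and $t_0$,

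$$
\mathbb E_{\mathbb Q}\int_{t_0}^T|x|^4dt\le C/L .
$$

On $\{V\le M+1\}$, the first two derivatives of $(V-M)_+^3$ with respect to $V$ lie between $0$ and $C|x|^2$. Itô's formula and the Cauchy–Schwarz inequality give

$$
\mathbb Q\big(V(u(T))=M+1\big)\le C\,\mathbb E_{\mathbb Q}\int_{t_0}^T|x|^2(1+|f|)\,dt\le CL^{-1/2}.
$$

Outside this event, $T=t_0+\bar\tau+1$ and $\min_{[T-1,T]}\mathcal N\le2\int_{t_0}^T|x|\,dt$.

Take $\varrho$ from Lemma 2 with $\delta=1/2$. For a large fixed $L$, the event that $\mathcal N\le\varrho$ somewhere on $[t_0,T]$ has $\mathbb Q$-probability at least $1/2$. The density has second moment at most $e^{CL^2}$, so this event has $\mathbb P$-probability at least $\frac14e^{-CL^2}$. Applying Lemma 2 at the first such time gives $\mathbb P(\Omega_0^c\mid\mathcal F_{t_0})\ge\frac18e^{-CL^2}$. $\square$

Suppose that $\mathbb P(\Omega_0)>0$, and consider on $[0,\infty)^n\times\mathbf R^n$ the probability measures

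$$
\mu_T=\frac1T\int_0^T\mathbb P\big((u(t),f(t))\in\cdot\mid\Omega_0\big)\,dt .
$$

By (7), along some sequence $T\to\infty$ they converge to a probability measure $\mu$. The integrals of continuous functions of at most quadratic growth converge as well.

For $S\subset\{1,\dots,n\}$, the *face* $S$ is the set where $u_i>0$ exactly for $i\in S$. If a face has positive $\mu$-measure, $\langle\cdot\rangle$ denotes the mean with respect to $\mu$ conditioned on that face. Let $\lambda_i=f_i-\frac12y_i^2$, the drift of $\ln u_i$.

**Lemma 4.** *The face $\{1,\dots,n\}$ has $\mu$-measure zero, and*

$$
\int\lambda_i\,d\mu\le0,\qquad i=1,\dots,n. \tag{18}
$$

*On each face $S$ of positive measure,*

$$
\big\langle f_iu_i\phi'(u_i)+\tfrac12y_i^2u_i^2\phi''(u_i)\big\rangle=0 \tag{19}
$$

*whenever $i\in S$, $\phi\in C^2(0,\infty)$, and $v\phi'(v)$, $v^2\phi''(v)$ are bounded. In particular, $\langle\lambda_i\rangle=0$ for $i\in S$. Moreover,*

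$$
\langle|f_i-\rho_i|\rangle\le\kappa\langle\|u\|\rangle,\qquad i=1,\dots,n. \tag{20}
$$

**Proof.** The set $\{V<M\}$ is open. Lemma 3 with level $M+M'$, Markov's inequality and (7) give $\mu(V<M)\le C/M'$ for every $M'>0$. This proves the first assertion.

By (7), the stochastic integrals over $[0,T]$ that occur below have $L^1$ norm $O(\sqrt T)$. They therefore vanish after division by $T$, also conditionally on $\Omega_0$. Since $\mathbb E\ln(1+|u(T)|)=O(\ln T)$ by (7) and Jensen's inequality, Itô's formula for $\ln u_i$ gives (18).

Let $\psi:\mathbf R\to[0,1]$ be smooth, compactly supported and equal to 1 near 0, and put $\psi(-\infty)=0$. As $\delta\to0$, the functions

$$
\chi(u)=\prod_{j\in S}\psi(\delta\ln u_j)\prod_{j\notin S}\big(1-\psi(\delta\ln u_j)\big)
$$

tend pointwise to the indicator of the face $S$. Both $u_j\partial_j\chi$ and $u_j^2\partial_j^2\chi$ are continuous on $[0,\infty)^n$ and uniformly $O(\delta)$.

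Apply Itô's formula to the bounded function $\chi(u)\phi(u_i)$ and let $T\to\infty$. It follows that the $\mu$-integral of $\chi$ times the expression in (19) is $O(\delta)$. Letting $\delta\to0$ proves (19).

For $t\ge\bar\tau$, Itô's formula and $0\le\chi\le1$ also give

$$
\mathbb E\big|\chi(u(t))-\chi(u(\theta(t)))\big|^2\le\mathbb E\big|\chi(u(t))-\chi(u(\theta(t)))\big|\le C\delta\Big(1+\mathbb E\int_{t-\bar\tau}^t(|f|+|u|^2)\,dr\Big).
$$

Hence, in the mean time average of $\chi(u(t))\|u(\theta(t))\|$, we may replace $\chi(u(t))$ by $\chi(u(\theta(t)))$. By the Cauchy–Schwarz inequality, (5) and (7), the error is $O(\sqrt\delta)$, uniformly in $\theta$. Now (4) and (5) yield

$$
\int\chi|f_i-\rho_i|\,d\mu\le\kappa\int\chi\|u\|\,d\mu+O(\sqrt\delta),
$$

and (20) follows. $\square$

**Proof of Theorem 2.** Lemma 2 gives stability in probability. It remains to show that, for large $s$, no probability measure with finite second moments has the properties in Lemma 4; then $\mathbb P(\Omega_0)=0$. Below, $O(\cdot)$ and $o(1)$ refer to $s\to\infty$, with bounds depending only on $n,\rho,\kappa$.

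By (8) and $3m/2>1$,

$$
\tfrac12\nu_1hm\nu_*>\kappa\nu . \tag{21}
$$

Write $y_1=\ell-c$ with $\ell=cu_1+h\sum_kz_k$. Then

$$
\lambda_1=(f_1-\rho_1)-\Delta+c\ell-\tfrac12\ell^2, \tag{22}
$$

where $\Delta=\frac12(c^2-\nu_1^2)>0$ and $s\Delta=\nu_1hm(\nu-\frac12\nu_*)+o(1)$.

Let $S$ be a face of positive measure, so that $S\ne\{1,\dots,n\}$. Put $S'=S\setminus\{1\}$ and $Z=\sum_{k\in S'}|z_k|$. On this face, $\|u\|\le u_1+Z$.

*Step 1: the mean densities are $O(1/s)$.* For $k\in S'$, the identity $\langle\lambda_k\rangle=0$ and (20) give

$$
s^2\langle z_k^2\rangle\le\nu_k^2+2\kappa\langle\|u\|\rangle . \tag{23}
$$

If $1\in S$, then some species $k$ is absent, and $z_k=-u_1$ for it. Thus $\ell\le(c-h)u_1+h\sum_{k\in S'}z_k$. From $\langle\lambda_1\rangle=0$, (20), (22) and $c(h-c)\ge2\kappa$ we obtain

$$
\kappa\langle u_1\rangle+\tfrac12\langle\ell^2\rangle+\Delta\le\kappa\langle Z\rangle+ch\sum_{k\in S'}\langle z_k\rangle . \tag{24}
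$$

So $\langle\|u\|\rangle\le C\langle Z\rangle$, and this is trivially true if $1\notin S$. Together with (23) it gives, in both cases,

$$
\langle\|u\|\rangle=O(1/s),\qquad s^2\langle z_k^2\rangle\le\nu_k^2+O(1/s)\quad(k\in S'). \tag{25}
$$

*Step 2: a test function.* Let $\mathcal R(r)=e^{r^2/2}\int_r^\infty e^{-t^2/2}dt$ be the Mills ratio. For $r\ge0$ we have $\mathcal R'=r\mathcal R-1\le0$, and $\mathcal R(0)=1/m$. Define $g$ on $(0,\infty)$, up to a constant, by

$$
g'(v)=m\int_0^{1/v}r\mathcal R(r)\,dr=m\mathcal R(1/v)+\frac mv-1 .
$$

Put $Q(v)=-v^2g''(v)=m\mathcal R(1/v)/v$. Then

$$
0\le vg'\le m,\qquad 0\le Q\le m,\qquad vQ\le1,\qquad vg'-v^2Q=m-v . \tag{26}
$$

For $k\in S'$, set $v=su_k/\nu_k$ and $v_1=su_1/\nu_k$, so that $\frac12y_k^2=\rho_k(v-v_1)^2$. Apply (19) to $g(v)$ and use (20) and (25). This gives

$$
\langle W\rangle=O(1/s),\qquad\text{where } W=vg'(v)-Q(v)(v-v_1)^2 . \tag{27}
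$$

*Step 3: species 1 is absent.* Suppose that $1\in S$. By (22), (24) and (25), both $\langle|\ell|\rangle$ and $\langle|\lambda_1|\rangle$ are $O(1/s)$. Applying (19) to $\ln(1+r)$, where $r=su_1$, we get

$$
\frac12\Big\langle\frac{r\,y_1^2}{(1+r)^2}\Big\rangle=-\Big\langle\frac{r\,\lambda_1}{1+r}\Big\rangle=O(1/s).
$$

Since $y_1^2\ge c^2-2c|\ell|$, it follows that $\langle r/(1+r)^2\rangle=O(1/s)$. As $\langle r\rangle=O(1)$, the Cauchy–Schwarz inequality gives $\langle r/(1+r)\rangle=O(s^{-1/2})$. In the notation of Step 2, therefore, $\langle\min\{v_1,1\}\rangle=o(1)$.

By (26), $W\le m$ and $W=m-v+2vQv_1-Qv_1^2\le m-v+2v_1$. Hence

$$
W+(v-v_1)-m\le\min\{v_1,|v-v_1|\}\le\min\{v_1,1\}+|v-v_1|\,\mathbf 1_{\{v_1>1\}} .
$$

The right-hand side has mean $o(1)$, because $\langle(v-v_1)^2\rangle=O(1)$ by (25). With (27), we conclude that

$$
s\langle z_k\rangle\le m\nu_k+o(1),\qquad k\in S' .
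$$

Also $s\langle Z\rangle\le\nu+o(1)$ by (25), and $\sum_{k\in S'}\nu_k\le\nu-\nu_*$. Multiplying (24) by $s$ yields

$$
\nu_1hm\big(\nu-\tfrac12\nu_*\big)\le\kappa\nu+\nu_1hm(\nu-\nu_*)+o(1).
$$

This contradicts (21) for large $s$. Thus $u_1=0$ $\mu$-a.e.

*Step 4: all other species are present.* On a face of positive measure, $\langle\lambda_k\rangle=0$ if $k\in S$. If $k\notin S$, then $y_k=0$ there by Step 3, so $\langle\lambda_k\rangle=\rho_k+O(1/s)>0$. By (18) the second case cannot occur. Hence $\mu$ is carried by the face $\{2,\dots,n\}$.

*Step 5: species 1 invades.* On this face $v_1=0$ and $W=m-v$, so (27) gives $s\langle u_k\rangle=m\nu_k+o(1)$. Moreover $\ell=h\sum_ku_k$, and $\langle\ell^2\rangle=O(s^{-2})$ by (25). From (20), (22) and (21),

$$
s\int\lambda_1\,d\mu\ge-\kappa\nu-\nu_1hm\big(\nu-\tfrac12\nu_*\big)+\nu_1hm\nu-o(1)>0
$$

for large $s$. This contradicts (18). Therefore $\mathbb P(\Omega_0)=0$, which is (11). $\square$

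**Remark 1.** For fixed large $s$, the conclusion survives all sufficiently small perturbations of $\sigma$. Condition (6) is open, and the Itô term in Lemma 2 changes by an arbitrarily small amount. Lemmas 3 and 4 therefore remain valid. By (6) the principal submatrices of $\sigma$ are invertible, so the identities $\langle y_i^2\rangle=2\langle f_i\rangle$, $i\in S$, and (20) bound $\langle|u|^2\rangle$ uniformly near (9). A small enough perturbation thus adds errors of at most $s^{-2}$ to the relations used in Steps 1–5, which does not affect them.

**Remark 2.** The assumption $\rho>0$ cannot be dropped from a statement that covers all interaction coefficients. Let $f_i=\rho_i(1-u_i/u_i^*)$ with $\rho_i\le0$. For every $\sigma$, the process $u_i$, started below $u_i^*/2$ and stopped at that level, is a supermartingale. With positive probability it never reaches the level.

**Remark 3.** We do not know whether (10) can be removed. We have not computed numerical values of $\tau_*$ and $s_0$, and (11) gives no bound on the length of the transient.

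## 3. Numerical examples

**Example 1.** Take two competitors without delays, with

$$
(a_{ij})=\begin{bmatrix}b&2-b\\2-b&b\end{bmatrix},\qquad\rho=\begin{bmatrix}2\\2\end{bmatrix},\qquad u^*=\begin{bmatrix}1\\1\end{bmatrix},\qquad0\le b<1 .
$$

Without noise $u^*$ is a saddle, so the LMI of [1] cannot certify stability for any $\sigma$. With $\kappa=2$, formula (8) gives $h=5$ and $c=2+5m/s\approx2+3.99/s$. By Theorem 2, for large $s$ the matrix

$$
\sigma=\begin{bmatrix}-3+5m/s&5\\-s&s\end{bmatrix}
$$

makes $u^*$ almost surely globally asymptotically stable for all these $b$ at once.

Off-diagonal noise is needed in general. Let $b=0$ and let $\sigma$ be diagonal. The variation of constants formula for $x_1$ and $x_2$ shows that the region $u_1>1>u_2$ is invariant. In this region $u_2$ is a positive supermartingale, so it cannot converge to 1 a.s.

**Example 2.** Take the May–Leonard system [20] with

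$$
(a_{ij})=\begin{bmatrix}1&0.5&2.5\\2.5&1&0.5\\0.5&2.5&1\end{bmatrix},\qquad\rho=\begin{bmatrix}1\\1\\1\end{bmatrix},\qquad u^*=\frac14\begin{bmatrix}1\\1\\1\end{bmatrix}.
$$

The Jacobian at $u^*$ has two eigenvalues with real part $1/8$, and the boundary carries an attracting heteroclinic cycle. Here $\kappa=1$, $h=4\sqrt2$ and $c=\sqrt2+12m/s$. For large $s$, the equilibrium is almost surely globally asymptotically stable with

$$
\sigma=4\begin{bmatrix}-7\sqrt2+12m/s&4\sqrt2&4\sqrt2\\-s&s&0\\-s&0&s\end{bmatrix}.
$$

The same holds if the six interaction terms of the second and third equations, including the self-limitation terms, are given arbitrary constant delays. Only the lower bound on $s$ then has to be adjusted.
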